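# A short proof of the 5/3 bound for the ordered cluster traveling salesman tour and path problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The ordered cluster traveling salesman problem (OCTSP) asks for a shortest tour that leaves a depot, serves $K$ clusters of points one after another in a given order, and returns. For $n$ points with symmetric distances satisfying the triangle inequality, Anily, Bramel and Hertz gave an $O(n^3)$ heuristic and proved that its tour is at most $\frac53$ times the optimum. We give a shorter proof for the same heuristic. It splits an optimal tour into two matchings, moves one path from each cluster's spanning tree into one of them, and adds three inequalities. The proof also covers the path version, with or without prescribed endpoints.

## 1. Introduction

In the ordered cluster traveling salesman problem (OCTSP), we are given a depot and $n$ further nodes, divided into nonempty clusters $C_1,\dots,C_K$. Distances are nonnegative and symmetric, and satisfy the triangle inequality. A tour is feasible if it leaves the depot, visits all of $C_1$, then all of $C_2$, and so on, and then returns. We seek a shortest feasible tour. The path version (OCTSPP) has no depot, and its endpoints may be free or prescribed.

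For $K=1$ this is the metric TSP, for which Christofides [2] obtained the ratio $\frac32$. For general $K$, Anily, Bramel and Hertz [1] improved an earlier ratio of 2 to $\frac53$ with an $O(n^3)$ heuristic. Their analysis introduces two auxiliary minimum matchings. It compares them through optimal tours on two node sets per cluster and an application of Christofides' construction to each cluster, and it ends with two cases. We know of no other published proof of their theorem.

Short analyses do exist for the path problem without clusters. Hoogeveen [4] proved the ratio $\frac53$ by extracting three matchings from a spanning tree and an optimal path. Sebő and Vygen [7, Section 1] give a concise form of that argument. Sebő [6, Section 2] instead separates the tree into the path between the endpoints and the remainder, and credits a similar argument to Guttmann-Beck et al. [3]. In these proofs the algorithm and the optimal solution have the same endpoints. In the OCTSP, we do not know where an optimal tour enters or leaves a cluster.

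In this paper, we prove the theorem of [1] using the three matchings of [4] and the tree paths of [3,6]. Our contribution is the observation that the endpoints need not agree. One matching follows the optimal tour between clusters, and the other two use the shortest connections. The usual lower bound on the optimum absorbs the cost of using these connections twice. The auxiliary minimum matchings, the tours within clusters and the case distinction then all disappear, and one elementary shortcutting lemma remains.

Sections 2 and 3 restate the setting and the heuristic of [1], with the verifications needed to make this paper self-contained. Section 4 contains the new proof, and Section 5 treats paths. We use only Euler's theorem on trails and the standard running times for spanning trees and matchings.

## 2. Preliminaries

Represent the depot by two nodes $0$ and $0'$ at the same location, and put $C_0=\{0\}$ and $C_{K+1}=\{0'\}$. A feasible tour then becomes a path from $0$ to $0'$. Let $\mathrm{OPT}$ be the minimum length of a feasible tour. Adding a copy of a node to its cluster does not change $\mathrm{OPT}$: the copy can be visited for free just after the original, and skipping it never lengthens a tour.

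An edge is *inner* if its ends lie in one cluster. It is a *link* if it joins $C_i$ to $C_{i+1}$ for some $0\le i\le K$. For a multiset $J$ of edges, $\mathrm{cost}(J)$ is its total length and $\mathrm{odd}(J)$ is its set of odd degree nodes. The sign $+$ denotes union with multiplicities.

Choose a shortest link between each two consecutive clusters, and call the resulting set
$$\mathrm{CON}=\{(0,a_1),(b_1,a_2),\dots,(b_{K-1},a_K),(b_K,0')\},\qquad a_i,b_i\in C_i .$$
If $a_i=b_i$, add a copy of this node to serve as $b_i$. Thus $\mathrm{CON}$ is a matching.

Let $F$ consist of a minimum spanning tree of each of $C_1,\dots,C_K$. We use the same lower bound as [1].

**Property 2.1.** $\mathrm{cost}(F)+\mathrm{cost}(\mathrm{CON})\le\mathrm{OPT}$.

**Proof.** A feasible tour consists of a spanning path of each cluster and one link between each two consecutive clusters. The paths cost at least $\mathrm{cost}(F)$, and the links at least $\mathrm{cost}(\mathrm{CON})$. ∎

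## 3. The OCTSP heuristic

The heuristic of [1] is as follows. All ties may be broken arbitrarily.

*Step 1.* Compute $\mathrm{CON}$ and $F$.

*Step 2.* For each of the nodes $a_i,b_i$ that has even degree in $F$, add a copy to its cluster, and join the node to its copy in $F$ by an edge of length zero. From now on $F$ denotes the enlarged forest. Put $O=\mathrm{odd}(F)\cup\{0,0'\}$.

*Step 3.* Call a perfect matching on $O$ *ordered* if it consists of inner edges and exactly one link between each two consecutive clusters. Find a cheapest ordered matching $\mathrm{MATCH}^*$.

*Step 4.* Follow an Euler trail of $F+\mathrm{MATCH}^*$ from $0$ to $0'$, and skip repeated nodes and copies to obtain the tour $H$.

Step 2 preserves Property 2.1 and puts every $a_i$ and $b_i$ in $O$. A tree has an even number of odd degree nodes, so
$$|O\cap C_i|\ \text{ is even and positive for } 1\le i\le K. \tag{1}$$

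The trail in Step 4 exists because $F+\mathrm{MATCH}^*$ is connected and only $0$ and $0'$ have odd degree. It visits the clusters in order, because only one edge leaves $C_0\cup\dots\cup C_i$ for each $i\le K$. Hence $H$ is feasible and
$$\mathrm{cost}(H)\le\mathrm{cost}(F)+\mathrm{cost}(\mathrm{MATCH}^*). \tag{2}$$

**Implementation.** In [1], Step 3 is stated in terms of penalties. We check that this formulation returns a cheapest ordered matching. The penalties play no further role.

Let $d$ and $\hat d$ be the greatest lengths of an inner edge and of a link, respectively. Fix $m>d$ and $M>(K+1)(m+\hat d)$. Inner edges and links at $0$ or $0'$ have no penalty, other links have penalty $m$, and all remaining edges have penalty $M$. Let $N$ be a perfect matching on $O$ of minimum weight, where weight is length plus penalty.

Suppose that $N$ has an edge of penalty $M$, and let $r$ be the number of its non-inner edges. At most two of these have no penalty, so together they weigh at least $M+(r-3)m$. Remove them, and remove one inner edge from each cluster that none of them meets. By (1), each of $C_1,\dots,C_K$ now has a positive even number of unmatched nodes of $O$, so what remains extends to an ordered matching. At most $r+K$ edges were removed, so the extension adds $K+1$ links and at most $r-1$ inner edges. These weigh at most
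$$(K+1)\hat d+(K-1)m+(r-1)m<M+(r-3)m,$$
a contradiction.

Thus $N$ has only inner edges and links. For $0\le i\le K$, the set $C_0\cup\dots\cup C_i$ contains an odd number of nodes of $O$, so $N$ has a link from $C_i$ to $C_{i+1}$. Two such links $(u,v)$ and $(u',v')$ would force $1\le i<K$. They would weigh at least $2m$, and replacing them by $(u,u')$ and $(v,v')$ would improve $N$. Hence $N$ is ordered. Every ordered matching has total penalty $(K-1)m$, so $N$ is a cheapest one.

There are $O(n)$ nodes, including copies. The matching takes $O(n^3)$ time and the other steps take $O(n^2)$ time (see [5]).

## 4. Analysis of the worst-case performance

Let $Q$ be the set of nodes of $O$ not covered by $\mathrm{CON}$.

**Lemma 4.1.** *If $J$ is a multiset of inner edges with $\mathrm{odd}(J)=Q$, then*
$$\mathrm{cost}(\mathrm{MATCH}^*)\le\mathrm{cost}(J)+\mathrm{cost}(\mathrm{CON}).$$

**Proof.** While $J$ has two edges $(u,v)$ and $(v,w)$ with a common end, replace them by $(u,w)$, or delete both if $u=w$. Each step reduces the number of edges, keeps all edges inner, preserves $\mathrm{odd}(J)$ and does not increase the cost. We end with a perfect matching on $Q$. Adding $\mathrm{CON}$ to it gives an ordered matching. ∎

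**Theorem 4.2** (Anily, Bramel and Hertz). *For every OCTSP instance with nonnegative symmetric distances satisfying the triangle inequality,*
$$\mathrm{cost}(H)\le\tfrac53\,\mathrm{OPT}.$$

**Proof.** List $O$ as $0=v_0,v_1,\dots,v_{2q+1}=0'$ in the order of an optimal tour, and put
$$A=\{(v_0,v_1),(v_2,v_3),\dots,(v_{2q},v_{2q+1})\},\qquad B=\{(v_1,v_2),\dots,(v_{2q-1},v_{2q})\}.$$
The triangle inequality gives $\mathrm{cost}(A)+\mathrm{cost}(B)\le\mathrm{OPT}$. By (1), each of $C_1,\dots,C_K$ occupies a block of the list that starts at an odd index and ends at an even one. So $A$ is an ordered matching, and all edges of $B$ are inner.

Let $P$ be the union, over $1\le i\le K$, of the paths in $F$ from $a_i$ to $b_i$. Both $F$ and $B$ have $O\setminus\{0,0'\}$ as their set of odd degree nodes. Moving $P$ from $F$ to $B$ changes, in both, the parity of exactly the nodes $a_i$ and $b_i$. Therefore
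$$\mathrm{odd}(F\setminus P)=\mathrm{odd}(B+P)=Q .$$
The minimality of $\mathrm{MATCH}^*$ and Lemma 4.1 now give
$$
\begin{aligned}
\mathrm{cost}(\mathrm{MATCH}^*)&\le \mathrm{cost}(A),\\
\mathrm{cost}(\mathrm{MATCH}^*)&\le \mathrm{cost}(B)+\mathrm{cost}(P)+\mathrm{cost}(\mathrm{CON}),\\
\mathrm{cost}(\mathrm{MATCH}^*)&\le \mathrm{cost}(F)-\mathrm{cost}(P)+\mathrm{cost}(\mathrm{CON}).
\end{aligned}
$$
When we add these, $P$ cancels. By (2) and Property 2.1,
$$3\,\mathrm{cost}(H)\le\mathrm{OPT}+4\,\mathrm{cost}(F)+2\,\mathrm{cost}(\mathrm{CON})\le5\,\mathrm{OPT}.\qquad∎$$

The example in [1, Section 4], adapted from [4], shows that $\frac53$ cannot be lowered for this heuristic.

**Remark.** Two steps are shared with [1]: splitting the optimal tour into $A$ and $B$, which goes back to [2], and completing a matching on $Q$ by $\mathrm{CON}$. The transfer of $P$ replaces the chain of estimates in Lemma 4.2 of [1], on which the original analysis rests.

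## 5. The OCTSPP

We use the reduction of [1]. If a starting node in $C_1$ is prescribed, move it into a new first cluster of its own. If an ending node in $C_K$ is prescribed, move it into a new last cluster. When both are prescribed, they are assumed distinct. Discard any cluster that becomes empty.

Now add $0$ and $0'$ at distance zero from all nodes. Feasible tours correspond to feasible paths of the same length. Run the heuristic, and delete $0$ and $0'$ from $H$.

The new distances may violate the triangle inequality. However, Sections 2–4 use
$$\mathrm{dist}(u,w)\le\mathrm{dist}(u,v)+\mathrm{dist}(v,w)$$
only to bypass a node $v\notin\{0,0'\}$. Every such inequality still holds: either it involves only the given distances, or its left side is zero. The proof therefore applies unchanged. For nonnegative symmetric distances satisfying the triangle inequality, the heuristic finds in $O(n^3)$ time a feasible path of length at most $\frac53$ times the optimum, whether zero, one or two endpoints are prescribed.

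## References

[1] S. Anily, J. Bramel, A. Hertz, A 5/3-approximation algorithm for the clustered traveling salesman tour and path problems, Oper. Res. Lett. 24 (1999) 29–35.

[2] N. Christofides, Worst-case analysis of a new heuristic for the travelling salesman problem, Report 388, Graduate School of Industrial Administration, Carnegie Mellon University, 1976.

[3] N. Guttmann-Beck, R. Hassin, S. Khuller, B. Raghavachari, Approximation algorithms with bounded performance guarantees for the clustered traveling salesman problem, Algorithmica 28 (2000) 422–437.

[4] J.A. Hoogeveen, Analysis of Christofides' heuristic: some paths are more difficult than cycles, Oper. Res. Lett. 10 (1991) 291–295.

[5] E.L. Lawler, Combinatorial Optimization: Networks and Matroids, Holt, Rinehart and Winston, New York, 1976.

[6] A. Sebő, Eight-fifth approximation for the path TSP, in: Proc. IPCO 2013; section number as in arXiv:1209.3523.

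[7] A. Sebő, J. Vygen, Shorter tours by nicer ears: 7/5-approximation for the graph-TSP, 3/2 for the path version, and 4/3 for two-edge-connected subgraphs, Combinatorica 34 (2014) 597–629; arXiv:1201.1870.
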